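# A Direct Proof of Directional Differentiability for Optimization Problems in Hilbert Spaces with Bilateral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the theorem of Colonius and Kunisch on directional differentiability of solutions and Lagrange multipliers in the presence of bilateral constraints. The data are twice continuously differentiable in the unknown and directionally differentiable in the parameter. Surjectivity of the linearized constraints, a coercivity condition and polyhedricity at one point are assumed. Norm convergence of all difference quotients follows from a single estimate, whose main ingredient is the difference of two normal cone inequalities.

**Key words:** sensitivity analysis, bilateral constraints, Lagrange multipliers, polyhedricity

**AMS Subject Classifications:** 49K40, 90C31

## 1 Introduction

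The subject of this paper is the dependence on a parameter $p$ of the solutions to

$$
\min f(x,p)\quad\text{subject to}\quad e(x,p)=0,\quad g(x,p)\le 0,\quad z_1\le b(x,p)\le z_2. \tag{$\mathcal P_p$}
$$

The unknown $x$ and the values of $e$ and $b$ lie in Hilbert spaces, and $g$ has finitely many components. In optimal control, $e$ typically represents the state equation and $b$ the bounds on the control.

Let $\xi_0$ consist of a local solution at $p_0$ and its multipliers, and let $\xi(p)$ be the nearby solution of the optimality system. Colonius and Kunisch [4, Theorem 2.4] showed that $\xi$ is directionally differentiable at $p_0$ and derived a complementarity system for the derivative. Besides smoothness, they assume surjectivity of the linearized constraints, coercivity of the Hessian of the Lagrangian on a subspace, and polyhedricity. We give a simpler proof of this theorem. It replaces their Lipschitz hypothesis by continuity and needs coercivity only on a possibly smaller subspace. Polyhedricity is assumed at the point where their proof uses it; see Remark 2.1.

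The proof in [4] builds on work of Ito and Kunisch [8], for which see also [9, Chapter 2]. Starting from Lipschitz stability, it linearizes the problem, rewrites it as a metric projection in a new inner product, and applies the theorem of Mignot [10] and Haraux [7]. The weak cluster points of the difference quotients are then identified, shown to be unique, and shown to be strong limits. We know of two shorter routes to results of this type. One combines the implicit function theorems of Robinson [11] and Dontchev [5] with the Mignot–Haraux theorem, and so leaves the central step to that theorem. The other is the elementary argument of Christof and Wachsmuth [3, Theorem 2.13] for variational inequalities with a fixed constraint set. It assumes a Lipschitz bound and again proceeds through weak cluster points and their uniqueness.

We work in the opposite order. We first solve the system which the derivative should satisfy, and then estimate the distance of the difference quotients from its solution. This treats the solution and the multipliers together. It needs no prior bound on the quotients, no subsequences, no weak convergence and no differentiability theorem for projections.

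Several ingredients are classical. Approximation of critical directions by radial ones is the idea of Mignot and Haraux, and the calculus of polyhedric sets is surveyed by Wachsmuth [12]. Lemma 2.2 is a standard type of saddle point estimate, cf. Brezzi [1]. The existence of $\xi(p)$ is obtained by Robinson's contraction argument. Approximating both the primal and the dual variable in a variational inequality is familiar from finite element error analysis [2, 6]. Our contribution is to apply this device to difference quotients, in Lemma 2.3, and to obtain the whole theorem from the resulting inequality.

Section 2 contains the theorem and its proof, and Section 3 two illustrations.

## 2 General Theory

Let $X,Y,Z$ be real Hilbert spaces and $P$ a normed space, and let $f,e,g,b$ map $X\times P$ into $\mathbb R,Y,\mathbb R^m,Z$. A closed convex cone $K\subset Z$ with $K\cap(-K)=\{0\}$ orders $Z$: $z\le z'$ means $z-z'\in K$. We suppose $z_1\ne z_2$ and write $I=\{z: z_1\le z\le z_2\}$. Primes denote Fréchet derivatives with respect to $x$. Throughout, the first and second derivatives of $f,e,g,b$ exist and are continuous near $(x_0,p_0)$, and $e,g,b$ are continuous at $(x_0,p_0)$.

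For a closed convex set $S$ in a Hilbert space and $w\in S$ we put

$$
\mathcal R_S(w)=\bigcup_{s>0}s(S-w),\qquad N_S(w)=\{y:\langle y,w'-w\rangle\le0\ \text{ for all } w'\in S\},
$$

and $N_S(w)=\emptyset$ for $w\notin S$. The polar of a convex cone $S$ is $S^\circ=\{y:\langle y,w\rangle\le 0\text{ for all }w\in S\}$. We shall use the bipolar theorem $S^{\circ\circ}=\overline S$. For a closed convex cone it gives

$$
y\in N_S(w)\iff w\in S,\ y\in S^\circ,\ \langle y,w\rangle=0\iff w\in N_{S^\circ}(y). \tag{2.1}
$$

**Definition.** The *critical cone* of $S$ at $(w,y)$ is $\overline{\mathcal R_S(w)}\cap[y]^\perp$. The set $S$ is *polyhedric* at $(w,y)$ if $\mathcal R_S(w)\cap[y]^\perp$ is dense in this cone.

As in [4], the bilateral constraint is written as $\tilde b(x,p)\in\tilde K$, where

$$
\tilde b=(z_1-b,\ b-z_2),\qquad \tilde Z=\{(-z+\rho z_1,\ z-\rho z_2):z\in Z,\ \rho\in\mathbb R\},\qquad \tilde K=\tilde Z\cap(K\times K).
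$$

The Lagrangian is $\mathcal L=f+\langle\lambda,e\rangle+\langle\mu,g\rangle+\langle\tilde\eta,\tilde b\rangle$. The optimality system for $\xi=(x,\lambda,\mu,\tilde\eta)\in X\times Y\times\mathbb R^m\times\tilde Z$ reads

$$
\mathcal L'(x,p,\lambda,\mu,\tilde\eta)=0,\quad e(x,p)=0,\quad g(x,p)\in N_{\mathbb R^m_+}(\mu),\quad \tilde b(x,p)\in N_{\tilde K^\circ}(\tilde\eta). \tag{2.2}
$$

We fix a solution $\xi_0=(x_0,\lambda_0,\mu_0,\tilde\eta_0)$ for $p=p_0$ and put $b_0=b(x_0,p_0)$, $\tilde b_0=\tilde b(x_0,p_0)$. The components of $g$ and $\mu$ are split into groups of sizes $m^+,m^0,m^-$ such that at the reference point

$$
g^+=0,\ \mu_0^+>0;\qquad g^0=0,\ \mu_0^0=0;\qquad g^-<0,\ \mu_0^-=0.
$$

Let $e^+=(e,g^+)$, and let $E,E_+,G_0,B,\tilde B$ be the derivatives of $e,e^+,g^0,b,\tilde b$ at $(x_0,p_0)$. Let $A$ be the selfadjoint operator representing $\mathcal L''$ at the reference point, and let $\hat K$ be the critical cone of $\tilde K$ at $(\tilde b_0,\tilde\eta_0)$. Our hypotheses carry the same numbers as in [4].

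**(H3)** There is $\kappa>0$ with $\langle Au,u\rangle\ge\kappa|u|^2$ for all $u\in\ker E_+$.

**(H4)** The map $(u,\rho)\mapsto(E_+u,\ G_0u,\ \tilde Bu+\rho\tilde b_0)$ from $X\times\mathbb R$ to $(Y\times\mathbb R^{m^+})\times\mathbb R^{m^0}\times\tilde Z$ is surjective.

**(H5)** At $x=x_0$ the maps $e,g,b,f',e',g',b'$ are directionally differentiable in $p$ at $p_0$.

**(H6)** The set $C=\{c\in\ker E: Bc\in I\}$ is polyhedric at $(c_0,\tilde B^*\tilde\eta_0)$, where $Ec_0=0$ and $Bc_0=b_0$.

Lemma 2.1 will show that such a $c_0$ exists under (H4). Its choice is immaterial, because

$$
\mathcal R_C(c_0)=\{k\in\ker E: Bk\in\mathcal R_I(b_0)\}. \tag{2.3}
$$

Directional derivatives at the reference point in direction $q$ are written $b_pq$, $\mathcal L'_pq$, and so on. They need not be linear in $q$.

**Theorem 2.1** *Let (H3) and (H4) hold.*

*(a) There is a neighborhood $U$ of $\xi_0$ in which (2.2) has exactly one solution $\xi(p)$ for every $p$ near $p_0$. Moreover $\xi(p)\to\xi_0$ as $p\to p_0$.*

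*(b) Let (H5) and (H6) hold as well, and let $q\in P$. As $t\to0^+$, the quotient $t^{-1}[\xi(p_0+tq)-\xi_0]$ converges in norm to the unique solution $(\dot x,\dot\lambda,\dot\mu,\dot{\tilde\eta})$ of*

$$
\left\{
\begin{aligned}
&\mathcal L'_pq+A\dot x+E_+^*(\dot\lambda,\dot\mu^+)+G_0^*\dot\mu^0+\tilde B^*\dot{\tilde\eta}=0,\\
&e^+_pq+E_+\dot x=0,\qquad \dot\mu^-=0,\\
&g^0_pq+G_0\dot x\in N_{\mathbb R_+^{m^0}}(\dot\mu^0),\\
&\tilde b_pq+\tilde B\dot x\in N_{\hat K^\circ}(\dot{\tilde\eta}).
\end{aligned}\right. \tag{2.4}
$$

*In particular, every weak cluster point of the quotient is the directional derivative and satisfies (2.4).*

**Remark 2.1:** Theorem 2.1 contains [4, Theorem 2.4], and (2.4) is system (2.15) of [4] with its misprints corrected. Three further hypotheses are made there:

- (A1), surjectivity of $(E,B)$, which follows from (H4);
- (H2), Lipschitz continuity of the data in $p$, which implies our continuity assumption;
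- (H7), coercivity of $A$ on $\ker E$, which implies (H3).

In [4], polyhedricity at a point $x$ means polyhedricity at $(P_Cx,\,x-P_Cx)$, where $P_C$ is the metric projection, and it is required for all $x\in C$. Taken literally this is no restriction, and the conclusion would be false; see Section 3.2. The proof in [4] uses the condition at $x=c_0+\tilde B^*\tilde\eta_0$, where $c_0$ is called $y(0)$, and [4, Remark 2.2] states that this point suffices. This is exactly our (H6).

We prepare the proof by choosing coordinates in $\tilde Z$. Define

$$
J:Z\times\mathbb R\to\tilde Z,\qquad J(z,\rho)=(-z,z)+\rho\tilde b_0 .
$$

This bounded map is onto, and it is injective because the two components of $J(z,\rho)$ add up to $\rho(z_1-z_2)$. We may therefore replace $\tilde\eta$ by $(\eta,\sigma)=J^*\tilde\eta$. Observe that

$$
\tilde b(x,p)=J(b(x,p)-b_0,1),\qquad \tilde Bu=J(Bu,0),\qquad \tilde B^*\tilde\eta=B^*\eta .
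$$

Next we collect the relevant constraints and multipliers:

$$
\begin{gathered}
h=(e,g^+,g^0,b),\qquad y=(\lambda,\mu^+,\mu^0,\eta)\in W=Y\times\mathbb R^{m^+}\times\mathbb R^{m^0}\times Z,\\
D=\{0\}\times\{0\}\times\mathbb R^{m^0}_-\times I\ \subset\ W_0=\{0\}\times\{0\}\times\mathbb R^{m^0}\times Z .
\end{gathered}
$$

Put $w_0=h(x_0,p_0)$ and $H=h'(x_0,p_0)$, so that $Hu\in W_0$ if and only if $u\in\ker E_+$. Let $\hat I$ and $\hat D$ be the critical cones of $I$ at $(b_0,\eta_0)$ and of $D$ at $(w_0,y_0)$. Since $w_0=(0,0,0,b_0)$ and $\mu_0^0=0$,

$$
\hat D=\{0\}\times\{0\}\times\mathbb R_-^{m^0}\times\hat I .
$$

We need three lemmas, whose proofs close this section. The first translates the problem into the new coordinates.

**Lemma 2.1** *(a) $\tilde b(x,p)\in N_{\tilde K^\circ}(\tilde\eta)$ if and only if $\eta\in N_I(b(x,p))$ and $\sigma=-\langle\eta,b(x,p)-b_0\rangle$.*

*(b) $J(z,0)\in N_{\hat K^\circ}(\tilde\eta)$ if and only if $\eta\in N_{\hat I}(z)$ and $\sigma=0$.*

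*(c) Under (H4), $H$ is surjective. Under (H4) and (H6), $D$ is polyhedric at $(w_0,y_0)$.*

The second concerns quadratic programs.

**Lemma 2.2** *Let (H3) and (H4) hold.*

*(a) There is $\gamma>0$ such that for all $(u,\zeta,v)\in X\times W\times W_0$*

$$
|u|^2+|\zeta|^2+|v|^2\le \gamma\left(|Au+H^*\zeta|^2+|Hu-v|^2+\max\{0,-\langle\zeta,v\rangle\}\right).
$$

*(b) Let $S\subset W_0$ be nonempty, closed and convex. For every $(a,d)\in X\times W$ the system*

$$
Au+H^*\zeta+a=0,\qquad \zeta\in N_S(Hu+d)
$$

*has a unique solution $(u,\zeta)=\Phi_S(a,d)$, and $\Phi_S$ is Lipschitz continuous.*

The third is the key step. It says that a difference quotient of $N_D$ and a point of the graph of $N_{\hat D}$ satisfy the monotonicity inequality up to a small error.

**Lemma 2.3** *Let $D$ be any closed convex set in a Hilbert space and $y_0\in N_D(w_0)$. Suppose that $D$ is polyhedric at $(w_0,y_0)$, with critical cone $\hat D$, and let $\zeta\in N_{\hat D}(v)$. For every $\varepsilon>0$ there is $t_\varepsilon>0$ such that, for $0<t<t_\varepsilon$ and all $v_t,\zeta_t$,*

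$$
y_0+t\zeta_t\in N_D(w_0+tv_t)\quad\Longrightarrow\quad\langle\zeta_t-\zeta,\ v_t-v\rangle\ge-\varepsilon\,(|\zeta_t|+|v_t|).
$$

**Proof of Theorem 2.1:** (i) *Reformulation.* Put

$$
F(x,y,p)=\big(f'(x,p)+h'(x,p)^*y,\ h(x,p)\big),\qquad M(u,\zeta)=(Au+H^*\zeta,\ Hu).
$$

The derivative of $F$ with respect to $(x,y)$ is continuous at $(x_0,y_0,p_0)$ and equals $M$ there. By the mean value inequality,

$$
F(x,y,p)-F(\bar x,\bar y,p)-M(x-\bar x,y-\bar y)=o\big(|(x-\bar x,y-\bar y)|\big) \tag{2.5}
$$

as $(x,y)$ and $(\bar x,\bar y)$ tend to $(x_0,y_0)$ and $p$ tends to $p_0$.

For $(x,y,p)$ near $(x_0,y_0,p_0)$ we have $\mu^+>0$ and $g^-(x,p)<0$. The condition on $g$ in (2.2) then means $g^+=0$, $\mu^0\in N_{\mathbb R_-^{m^0}}(g^0)$ and $\mu^-=0$. By Lemma 2.1(a), system (2.2) is therefore equivalent to

$$
f'(x,p)+h'(x,p)^*y=0,\qquad y\in N_D(h(x,p)), \tag{2.6}
$$

together with the explicit formulas

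$$
\mu^-=0,\qquad\sigma=-\langle\eta,b(x,p)-b_0\rangle. \tag{2.7}
$$

(ii) *Existence.* System (2.6) says that $(x,y)$ is a fixed point of

$$
T_p(x,y)=\Phi_D\big(F(x,y,p)-M(x,y)\big).
$$

By (2.5) and Lemma 2.2(b), $T_p$ has Lipschitz constant $\frac12$ on a small closed ball about $(x_0,y_0)$ for all $p$ near $p_0$. As $p\to p_0$,

$$
\beta(p):=|T_p(x_0,y_0)-(x_0,y_0)|\to0 .
$$

Hence, for $p$ near $p_0$, $T_p$ maps the ball into itself and has exactly one fixed point there, at distance at most $2\beta(p)$ from the center. In view of (2.7) this proves (a), with $U$ the set of all $\xi$ whose part $(x,y)$ lies in the ball.

(iii) *Differentiability.* Let $a=\mathcal L'_pq$ and $d=h_pq$, and define

$$
(u,\zeta)=\Phi_{\hat D}(a,d),\qquad v=Hu+d .
$$

By Lemma 2.1(b), (2.1) and the form of $\hat D$, system (2.4) is equivalent to

$$
(\dot x,\dot y)=(u,\zeta),\qquad\dot\mu^-=0,\qquad\dot\sigma=0 .
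$$

So it has exactly one solution. Let $(x_t,y_t)$ be the solution of (2.6) for $p_t=p_0+tq$, and put

$$
u_t=\frac{x_t-x_0}{t},\qquad\zeta_t=\frac{y_t-y_0}{t},\qquad v_t=\frac{h(x_t,p_t)-w_0}{t}\in W_0,
$$

$$
\delta_t=|(u_t-u,\ \zeta_t-\zeta,\ v_t-v)|.
$$

From (2.6), (2.5) and (H5) we obtain

$$
(0,v_t)=\frac{F(x_t,y_t,p_t)-F(x_0,y_0,p_0)}{t}=M(u_t,\zeta_t)+(a,d)+o(1)(1+\delta_t).
$$

Subtracting $(0,v)=M(u,\zeta)+(a,d)$ gives

$$
|A(u_t-u)+H^*(\zeta_t-\zeta)|+|H(u_t-u)-(v_t-v)|=o(1)(1+\delta_t).
$$

Lemma 2.3 applies by Lemma 2.1(c) and yields

$$
\max\{0,-\langle\zeta_t-\zeta,v_t-v\rangle\}=o(1)(1+\delta_t).
$$

Inserting these two estimates into Lemma 2.2(a), we find

$$
\delta_t^2\le o(1)\,(1+\delta_t)^2 .
$$

Thus $\delta_t/(1+\delta_t)\to0$, that is, $\delta_t\to0$.

Finally, (2.7) gives $\mu_t^-=0$, $\sigma_0=0$ and $\sigma_t/t\to-\langle\eta_0,Bu+b_pq\rangle$. This limit is zero because $Bu+b_pq\in\hat I$. This proves (b). $\square$

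**Proof of Lemma 2.1:** (a) The relation $J(z,\rho)\in\tilde K$ means $\rho z_1\le z+\rho b_0\le\rho z_2$. Since $0\neq z_1-z_2\in K$ and $K\cap(-K)=\{0\}$, it forces $\rho\ge0$, and $z=0$ if $\rho=0$. Hence

$$
\tilde K=\{\rho J(z-b_0,1):\rho\ge0,\ z\in I\}. \tag{2.8}
$$

By (2.1), the inclusion in (a) therefore says that $b(x,p)\in I$ and that $\langle\eta,z-b_0\rangle+\sigma\le0$ for all $z\in I$, with equality at $z=b(x,p)$. This is the assertion.

(b) We have $\tilde b_0=J(0,1)$, so (2.8) gives

$$
\mathcal R_{\tilde K}(\tilde b_0)=\tilde K+\mathbb R\tilde b_0=J(\mathcal R_I(b_0)\times\mathbb R).
$$

By (a), $J^*\tilde\eta_0=(\eta_0,0)$, and so $\hat K=J(\hat I\times\mathbb R)$. By (2.1), the inclusion in (b) is thus equivalent to $(\eta,\sigma)\in N_{\hat I\times\mathbb R}(z,0)=N_{\hat I}(z)\times\{0\}$.

(c) Since $\tilde Bu+\rho\tilde b_0=J(Bu,\rho)$, (H4) says precisely that $H$ is surjective. Let $H^\dagger$ be a bounded linear right inverse of $H$, and put $Qz=H^\dagger(0,0,0,z)$. Then $EQ=0$ and $BQ=\mathrm{id}$, so by (2.3) $Q$ maps $\mathcal R_I(b_0)$ into $\mathcal R_C(c_0)$.

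For $z\in\hat I$ it follows that $Qz\in\overline{\mathcal R_C(c_0)}\cap[B^*\eta_0]^\perp$. By (H6), $Qz=\lim k_n$ with $k_n\in\mathcal R_C(c_0)\cap[B^*\eta_0]^\perp$. Then $z=\lim Bk_n$ with $Bk_n\in\mathcal R_I(b_0)\cap[\eta_0]^\perp$. Hence $I$ is polyhedric at $(b_0,\eta_0)$. The claim follows from

$$
\mathcal R_D(w_0)\cap[y_0]^\perp=\{0\}\times\{0\}\times\mathbb R_-^{m^0}\times\big(\mathcal R_I(b_0)\cap[\eta_0]^\perp\big).\qquad\square
$$

**Proof of Lemma 2.2:** (a) Put $r=Au+H^*\zeta$, $s=Hu-v$ and $k=u-H^\dagger s$. Then $Hk=v\in W_0$, so $k\in\ker E_+$, and (H3) gives

$$
\kappa|k|^2\le\langle Ak,k\rangle=\langle r-AH^\dagger s,k\rangle-\langle\zeta,v\rangle .
$$

By Young's inequality, $|k|^2$ satisfies a bound of the asserted form. The same then holds for $u=k+H^\dagger s$, $v=Hk$ and $\zeta=(H^\dagger)^*(r-Au)$.

(b) The set $\{u:Hu+d\in S\}$ is nonempty, closed and convex, and it lies in $-H^\dagger d+\ker E_+$. By (H3) the functional $\frac12\langle Au,u\rangle+\langle a,u\rangle$ is strongly convex on this set, so it has a minimizer $u$ there.

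Variations along $\ker H$ show that $Au+a\in(\ker H)^\perp=\operatorname{Im}H^*$, say $Au+a=-H^*\zeta$. Variations along $H^\dagger(w-Hu-d)$ with $w\in S$ show that $\zeta\in N_S(Hu+d)$.

For two solutions with data $(a_i,d_i)$, put $v_i=Hu_i+d_i$. The two normal cone inequalities give $\langle\zeta_1-\zeta_2,v_1-v_2\rangle\ge0$. Part (a), applied to the differences, now gives uniqueness and Lipschitz continuity. $\square$

**Proof of Lemma 2.3:** Let $N=N_D(w_0)=\mathcal R_D(w_0)^\circ$. The polar of $N+\mathbb Ry_0$ is $N^\circ\cap[y_0]^\perp=\hat D$. Hence $\zeta\in\hat D^\circ=\overline{N+\mathbb Ry_0}$. By this and by polyhedricity we can choose

$$
v'\in\mathcal R_D(w_0)\cap[y_0]^\perp,\qquad\zeta'\in N+\mathbb Ry_0,\qquad|v'-v|\le\varepsilon,\qquad|\zeta'-\zeta|\le\varepsilon .
$$

For all $t$ below some $t_\varepsilon$ we have $w_0+tv'\in D$, by convexity. We also have $y_0+t\zeta'\in N$, since $N$ is a convex cone containing $y_0$.

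Test the normal vector $y_0+t\zeta_t$ with the point $w_0+tv'$, and the normal vector $y_0+t\zeta'$ with the point $w_0+tv_t$. This gives

$$
\langle y_0+t\zeta_t,\ v_t-v'\rangle\ge0,\qquad\langle y_0+t\zeta',\ v_t\rangle\le0 .
$$

On subtraction the terms $\langle y_0,v_t\rangle$ cancel, and $\langle y_0,v'\rangle=0$. What remains is

$$
\langle\zeta_t,v_t-v'\rangle\ge\langle\zeta',v_t\rangle .
$$

Since $\langle\zeta,v\rangle=0$ by (2.1), we conclude that

$$
\begin{aligned}
\langle\zeta_t-\zeta,v_t-v\rangle&=\langle\zeta_t,v_t-v\rangle-\langle\zeta,v_t\rangle\\
&\ge\langle\zeta_t,v'-v\rangle+\langle\zeta'-\zeta,v_t\rangle\ \ge\ -\varepsilon(|\zeta_t|+|v_t|).\qquad\square
\end{aligned}
$$

**Remark 2.2:** Hypothesis (H6) was used only to show that $I$ is polyhedric at $(b_0,\eta_0)$, and it may be replaced by this condition. For pointwise bounds the condition holds in many function spaces [10, 12]. Of (H5) we used only the directional differentiability of $h$ and $\mathcal L'$ in the direction $q$ under consideration.

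## 3 Applications

The first application shows Lemma 2.3 at work in its simplest setting. The second concerns the meaning of (H6).

### 3.1 The metric projection

Let $D,w_0,y_0$ be as in Lemma 2.3 and let $q$ be any vector. Write

$$
P_D(w_0+y_0+tq)=w_0+tv_t,\qquad\zeta_t=q-v_t,\qquad v=P_{\hat D}q,\qquad\zeta=q-v .
$$

Then $y_0+t\zeta_t\in N_D(w_0+tv_t)$ and $\zeta\in N_{\hat D}(v)$. Monotonicity of $N_D$ gives $\langle\zeta_t,v_t\rangle\ge0$, so $|v_t|,|\zeta_t|\le|q|$. Lemma 2.3 now reads

$$
|v_t-v|^2\le2\varepsilon|q|\qquad\text{for }0<t<t_\varepsilon .
$$

Thus $P_D$ has the directional derivative $P_{\hat D}q$ at $w_0+y_0$. This recovers the theorem of Mignot and Haraux.

### 3.2 An order interval with a curved edge

Let $X=Z=P=\mathbb R\times\mathbb R^2$, and omit $e$ and $g$. Choose

$$
K=\{(s,w):s\le-|w|\},\qquad z_2=-z_1=(1,0,0),\qquad f(x,p)=\tfrac12|x-p|^2,\qquad b(x,p)=x .
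$$

Then $I=\{(s,w):|s|+|w|\le1\}$. All hypotheses of [4, Theorem 2.4] hold if polyhedricity is required only at points of $C$, in the literal sense described in Remark 2.1.

For $p_0=(0,2,0)$ and $q=(0,0,1)$ one finds

$$
x_t=\frac{(0,2,t)}{\sqrt{4+t^2}},\qquad\eta_t=p_0+tq-x_t,\qquad\dot x=\dot\eta=\tfrac12q .
$$

By Lemma 2.1(b) and (2.1), the last line of (2.4) would require $\langle\dot\eta,\dot x\rangle=0$, whereas this product equals $\frac14$. Hence (H6) cannot be omitted, and it has to involve the multiplier.
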